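# How Many Covariates Can Kernel Imputation Handle? Exact Thresholds for Semi-Supervised Inference on Optimal Treatment Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear treatment regime can be estimated from partly labeled medical records by kernel smoothing the labeled outcomes, imputing the treatment contrast of each unlabeled patient, and regressing the imputed values on the covariates. With a kernel of high enough order, this estimator has been stated to be asymptotically linear for any number $p$ of covariates. We give necessary and sufficient conditions on the kernel and the bandwidth, in the usual setting where the covariate density is bounded away from zero on its support. Conventional kernels of any order can handle at most three covariates. We construct kernels that satisfy a nonlinear moment condition and handle four. With five covariates the root-$n$ rate is attainable, but an asymptotic bias cannot be avoided. With six or more, the best rate over kernels and bandwidths is exactly $n^{-3/(p+1)}$, even for infinitely smooth models. Extrapolating the final estimates across bandwidths restores root-$n$ inference in every dimension.

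## 1. Introduction

Precision medicine seeks rules that match treatments to patients' characteristics (Murphy 2003; Robins 2004). Electronic medical records are a large source of data for this purpose, but treatment and outcome are often known for only a small share of the patients whose covariates are recorded.

Building on Chakrabortty and Cai (2018), Gunn, Lu and Song (2022) proposed to impute the treatment contrast of the unlabeled patients by Nadaraya–Watson smoothing and to fit a linear rule to the imputed values. Their fully nonparametric estimator needs no propensity model, no trimming and no knowledge of the covariate support. Their Theorem 1 states that it is asymptotically linear whenever the kernel has order $r$, the model is $r$ times differentiable, $n^{1/2}h^r\to0$ and $nh^p/\log n\to\infty$. This would allow any number of covariates.

Two sources of bias are familiar from related problems. First, local constant smoothers have bias of order $h$ near a boundary. This is usually treated by changing the smoother there (Gasser and Müller 1979; Rice 1984), by local polynomials (Fan and Gijbels 1992), or by trimming (Newey 1994). Second, nonlinear functionals of kernel estimates have a bias that grows as $nh^p$ decreases (Cattaneo, Crump and Jansson 2013). The closest results for uncorrected local averages concern nearest-neighbor matching, where the averaged bias is of the order of the squared matching distance, that is, $n^{-2/p}$ (Abadie and Imbens 2006; Viel, Truquet and Yamane 2025). Higher dimensions have been reached by changing the estimator, through polynomial fits, regression adjustment or sieves (Holzmann and Meister 2024; Lin and Han 2025; Han and Ding 2026).

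We ask how far plain kernel imputation can go if the kernel is chosen as well as possible. Pointwise bias calculations do not settle this question. The final regression averages the errors, and a signed kernel might make them cancel.

We show that exactly one order of cancellation is possible. The averaged bias of a conventional kernel is of order $h^2$, whatever the nominal order of the kernel. Specially designed kernels reduce it to $h^3$, and a convexity identity prevents any kernel from doing better. The random denominator adds a bias of order $h^{2-p}/n$. Balancing the two gives the rate $n^{-3/(p+1)}$, which improves on $n^{-2/p}$ and meets $n^{-1/2}$ at $p=5$. To our knowledge, these kernels, the barrier at $h^3$ and the resulting thresholds are new. They also show that Theorem 1 of Gunn et al. (2022) does not hold as stated.

Section 2 gives the framework, and Section 3 an expansion of the estimator. Section 4 contains the thresholds and a remedy. Section 5 works out a randomized trial, and Section 6 closes with a discussion. Proofs are in the Appendix.

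## 2. Optimal Treatment Decision with Kernel Imputation

Let $X\in\mathcal X\subset\mathbb R^p$ be the covariates, with density $f$ and $p$ fixed. Let $A\in\{0,1\}$ be the treatment and $Y$ the outcome. We observe $n$ independent labeled records $\mathcal O_i=(Y_i,A_i,X_i)$ and, independently, $N$ further draws $X_{n+1},\dots,X_{n+N}$ from $f$. Write

$$
\pi(x)=P(A=1\mid X=x),\qquad Q_a(x)=E(Y\mid X=x,A=a),\qquad C=Q_1-Q_0 .
$$

Under consistency, no unmeasured confounding and positivity, the optimal regime is $I\{C(X)>0\}$. With $\tilde X=(1,X^\top)^\top$ and $\Lambda=E(\tilde X\tilde X^\top)$, the target is $\beta^*=\Lambda^{-1}E\{\tilde XC(X)\}$. It defines the linear regime $I(\tilde X^\top\beta^*>0)$.

For a kernel $W$ and a bandwidth $h$, let

$$
\hat Q_a(x)=\frac{\sum_{i\le n}W\{(X_i-x)/h\}I(A_i=a)Y_i}{\sum_{i\le n}W\{(X_i-x)/h\}I(A_i=a)},\qquad \hat C=\hat Q_1-\hat Q_0,
$$

where a ratio with zero denominator is set to zero. The estimator of Gunn et al. (2022) is

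$$
\hat\beta_{np}=\arg\min_\beta\sum_{j=n+1}^{n+N}\{\hat C(X_j)-\tilde X_j^\top\beta\}^2 .
$$

Wald inference for it rests on the expansion

$$
n^{1/2}(\hat\beta_{np}-\beta^*)=n^{-1/2}\sum_{i=1}^n\Psi(\mathcal O_i)+o_p(1),\tag{1}
$$

where

$$
\Psi(\mathcal O)=\Big\{\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)}\Big\}\Lambda^{-1}\tilde X\{Y-Q_A(X)\}.
$$

Put $\mathcal X_{x,h}=\{t:x+ht\in\mathcal X\}$. We use the following conditions.

- **(C1)** $\mathcal X$ is a product of nondegenerate compact intervals (a box), or the closure of a bounded open set with $C^2$ boundary.
- **(C2)** $W$ is a fixed, real, even, Lipschitz function with bounded support and $\int W=1$. For some $c_0>0$, we have $\int_{\mathcal X_{x,h}}W\ge c_0$ for all $x\in\mathcal X$ and all small $h$.
- **(C3)** $f,\pi,Q_0,Q_1$ extend to $C^3$ functions on a neighborhood of $\mathcal X$. On $\mathcal X$, we have $f>0$ and $0<\pi<1$. The moment $E(Y^2\mid X,A)$ is bounded.
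- **(C4)** $h=h_n$ is nonrandom, $h\to0$, $nh^p/\log n\to\infty$ and $n/N\to0$.

The last part of (C2) keeps the population denominator of the smoother away from zero. No order is prescribed for $W$, and no undersmoothing is assumed.

## 3. Asymptotic Expansion of the Imputation Estimator

Let $\tau_1=\pi f$ and $\tau_0=(1-\pi)f$. The population smoother and its averaged bias are

$$
Q_{a,h}(x)=\frac{\int_{\mathcal X_{x,h}}W(t)(\tau_aQ_a)(x+ht)\,dt}{\int_{\mathcal X_{x,h}}W(t)\tau_a(x+ht)\,dt},\qquad
S_h=\int_{\mathcal X}\tilde x\,(Q_{1,h}-Q_{0,h}-C)f\,dx .
$$

The interior contributions involve

$$
\Sigma=\int tt^\top W(t)\,dt,\qquad \Gamma=\int tt^\top W(t)^2\,dt,
$$

and, for a symmetric matrix $M$, the function

$$
D_a(M)=(\nabla\log\tau_a)^\top M\nabla Q_a+\tfrac12\operatorname{tr}(M\nabla^2Q_a).
$$

For the boundary, let $\sigma$ be surface measure and $\nu=\nu(z)$ the inward unit normal at $z\in\partial\mathcal X$. For a box we use only points in the relative interior of a face. Define, for $u\ge0$,

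$$
F_\nu(u)=\int_{\nu^\top t\ge-u}W(t)\,dt,\qquad m_\nu(u)=\int_{\nu^\top t\ge-u}tW(t)\,dt,\qquad
\kappa(\nu)=\int_0^\infty\frac{m_\nu(u)}{F_\nu(u)}\,du .
$$

Letting $h\to0$ in (C2) at $x=z+hu\nu$ shows that $F_\nu\ge c_0$.

**Theorem 1.** *Under (C1)–(C4), there is a bounded nonrandom sequence $R_n$ such that*

$$
\hat\beta_{np}-\beta^*=\frac1n\sum_{i=1}^n\Psi(\mathcal O_i)+\Lambda^{-1}b_n+o_p(n^{-1/2}),\qquad b_n=S_h+\frac{h^{2-p}}{n}R_n .
$$

*Moreover, $S_h=h^2S+O(h^3)$, where*

$$
S=\int_{\mathcal X}\tilde x\{D_1(\Sigma)-D_0(\Sigma)\}f\,dx+\int_{\partial\mathcal X}\tilde z\,\{\kappa(\nu)^\top\nabla C\}f\,d\sigma .\tag{2}
$$

*If $\Sigma=0$ and $Q_0,Q_1$ vanish near $\partial\mathcal X$, then*

$$
R_n\to-\int_{\mathcal X}\tilde x\Big\{\frac{D_1(\Gamma)}{\pi}-\frac{D_0(\Gamma)}{1-\pi}\Big\}dx .\tag{3}
$$

The term containing $R_n$ comes from the random denominator. Because $W$ is even, it is smaller by a factor $h^2$ than the generic nonlinearity bias $1/(nh^p)$. Raising the order of the kernel does not remove it, since $\Gamma$ is always positive definite.

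Neither this term nor the surface integral in (2) appears in Gunn et al. (2022). Their Taylor expansion integrates over the whole support of the kernel, and their ratio remainder is bounded by $o_p(1)$ where $o_p(n^{-1/2})$ is required.

## 4. Exact Thresholds for Semi-Supervised Inference

### 4.1 Kernels that Cancel the Boundary Bias

Call a kernel satisfying (C2) **neutral** if $\Sigma=0$ and $\kappa(\nu)=0$ for every inward normal $\nu$. By (2), a neutral kernel has $S_h=O(h^3)$. The condition on $\kappa$ is nonlinear in $W$.

**Theorem 2.** *Assume (C1).*

*(a) Let $W$ satisfy (C2), let $\nu$ be an inward normal, and write $F=F_\nu$. Then*

$$
\nu^\top\kappa(\nu)=\frac{\nu^\top\Sigma\nu}{2}+\frac12\Big\{\int_0^\infty\Big(\frac1F-1\Big)du\Big\}^2+\int_0^\infty\frac{\{1-F(v)\}^2}{F(v)}\int_0^v\Big\{2-\frac1{F(u)}\Big\}du\,dv .\tag{4}
$$

*If*

$$
\int_{|\nu^\top t|\le u}W(t)\,dt\ge0\quad\text{for all }u\ge0,\tag{5}
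$$

*then $\nu^\top\kappa(\nu)>\nu^\top\Sigma\nu/2$, and $W$ is not neutral.*

*(b) Infinitely differentiable neutral kernels exist for every $p$. One radial kernel is neutral for all $C^2$ supports in $\mathbb R^p$, and one product kernel is neutral for all boxes.*

We call a kernel **conventional** if it satisfies (5) for some inward normal. This includes all nonnegative kernels, and all higher-order kernels whose negative side lobes never outweigh the mass between them. A neutral kernel must give negative total weight to some central slab.

### 4.2 The Best Possible Kernel and Bandwidth

One might hope to remove the $h^3$ term by further conditions on $W$. Convexity prevents this. Let $\ell>0$ be a nonconstant affine function, and let $\ell_h$ be its population smooth under the uniform design. We exhibit two distributions whose averaged biases are $\int(\ell^2/\ell_h-\ell)$ and $\int(\ell_h-\ell)$. These add up to

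$$
\int_{\mathcal X}\frac{(\ell_h-\ell)^2}{\ell_h}\,dx .\tag{6}
$$

The integrand is nonnegative, and it is of order $h^2$ on a layer of width $h$. No cancellation is possible.

Define

$$
\delta_n=\begin{cases}h^3+h^{2-p}/n,& W\text{ neutral},\\ h^2,&\text{otherwise}.\end{cases}
$$

**Theorem 3.** *Assume (C1), (C2) and (C4).*

*(a) Every distribution satisfying (C3) has $b_n=O(\delta_n)$. Conversely, there are a constant $c>0$ and a set $\mathcal P_0$ of at most four such distributions, depending only on $\mathcal X$ and $W$, for which*

$$
\max_{P\in\mathcal P_0}\|b_n\|\ge c\,\delta_n\quad\text{for all large }n .
$$

*These distributions have infinitely differentiable $f,\pi,Q_0,Q_1$ and standard normal errors.*

*(b) Expansion (1) holds for every distribution satisfying (C3) if and only if either*

$$
nh^4\to0,\qquad\text{or}\qquad W\text{ is neutral},\quad nh^6\to0\quad\text{and}\quad nh^{2p-4}\to\infty .
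$$

*A kernel and bandwidth with this property exist if and only if $p\le4$.*

*(c) If $p\ge5$, a neutral kernel with $h=n^{-1/(p+1)}$ gives $\hat\beta_{np}-\beta^*=O_p(n^{-3/(p+1)})$ under (C3). If $p\ge6$, then for every kernel and bandwidth there is $c'>0$ such that*

$$
\max_{P\in\mathcal P_0}P\big(\|\hat\beta_{np}-\beta^*\|\ge c'n^{-3/(p+1)}\big)\to1 .
$$

Table 1 summarizes the theorem. At $p=5$, the boundary requires $nh^6\to0$ while the random denominator requires $nh^6\to\infty$.

**Table 1.** Best guarantee over bandwidths satisfying (C4).

| Covariates | Kernels that are not neutral, including all conventional kernels | Neutral kernels |
|---|---|---|
| $p\le3$ | Expansion (1) | Expansion (1) |
| $p=4$ | Slower than $n^{-1/2}$ | Expansion (1) |
| $p=5$ | Slower than $n^{-2/5}$ | Rate $n^{-1/2}$, with asymptotic bias |
| $p\ge6$ | Slower than $n^{-2/p}$ | Rate $n^{-3/(p+1)}$ |

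### 4.3 Extrapolation across Bandwidths

For a statistic that is linear in the kernel, combining several bandwidths is the same as using a higher-order kernel. For $\hat\beta_{np}$ the two operations differ, and the first escapes Theorem 3. The device is the generalized jackknife of Schucany and Sommers (1977), which has been used for related purposes by Rice (1984), Cattaneo et al. (2013) and Moon et al. (2018). Writing $\hat\beta_{np}(h)$ to show the bandwidth, set

$$
\hat\beta_{ex}=\sum_{k=1}^r(-1)^{k-1}\binom rk\hat\beta_{np}(kh).
$$

**Theorem 4.** *Assume (C1)–(C4), with $W,f,\pi,Q_0,Q_1$ infinitely differentiable and with $\mathcal X$ a box or a set with $C^\infty$ boundary. If $nh^{2r}\to0$ and $nh^{2p-4}\to\infty$, then (1) holds with $\hat\beta_{ex}$ in place of $\hat\beta_{np}$.*

Such bandwidths exist whenever $r>\max(p/2,\,p-2)$. The kernel may be nonnegative, and the support need not be known.

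## 5. Application to a Randomized Trial Model

The bias affects treatment decisions even when treatment is randomized and the linear working model is correct. Let $X$ be uniform on $[-1,1]^p$ with $p\ge4$, let $\pi=1/2$, and let

$$
Y=A(X^{(1)}-1/2)+\epsilon,
$$

where $X^{(1)}$ is the first covariate and $\epsilon$ is an independent standard normal error.

Take $W(t)=\prod_jw(t_j)$, where $w$ is an even Lipschitz kernel with bounded support that satisfies (5) and $\int t^2w\ge0$. One example is the fourth-order Epanechnikov kernel $w(t)=\frac{15}{32}(3-10t^2+7t^4)$ on $[-1,1]$, for which

$$
\int_{-u}^uw(t)\,dt=\frac{u(45-50u^2+21u^4)}{16}\ge0,\qquad 0\le u\le1 .
$$

Condition (C2) holds with $c_0=2^{-p}$. By symmetry and Theorem 2(a), $\kappa(\pm e_j)=\pm\kappa_0e_j$ with $\kappa_0>0$.

The interior term in (2) vanishes. Each of the faces $x_1=\pm1$ contributes $-\kappa_0/2$ to the coordinate of $S$ belonging to $x_1$, and the other coordinates of $S$ are zero. Since $\Lambda=\operatorname{diag}(1,\frac13,\dots,\frac13)$ and (C4) gives $n^{-1/2}=o(h^2)$,

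$$
\hat\beta_{np}=\big(-\tfrac12,\;1-3\kappa_0h^2,\;0,\dots,0\big)^\top+o_p(h^2).
$$

Thus every interval of width $O_p(n^{-1/2})$ around the first estimated slope has coverage tending to zero. The estimated treatment threshold is $\frac12+\frac32\kappa_0h^2+o_p(h^2)$, so the fraction of patients given the wrong treatment is $\frac34\kappa_0h^2\{1+o_p(1)\}$.

By comparison, regressing the transformed response $4(A-\frac12)Y$ on $\tilde X$, with the labeled data alone, misassigns only a fraction $O_p(n^{-1/2})$. With $p=4$, $h=n^{-1/6}$ and the kernel above, this model meets all the hypotheses of Theorem 1 of Gunn et al. (2022).

## 6. Discussion

We have determined which kernels and bandwidths make plain kernel imputation asymptotically linear, and its best rate when none do. These are limits of the estimator rather than of the estimation problem, as Theorem 4 shows. The numerical work of Gunn et al. (2022) smooths over two covariates and uses a refitted estimator that also involves a propensity estimate. Our negative results do not apply to that estimator.

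The neutral kernels constructed here oscillate strongly. They show that the thresholds are attained, but we have not studied them in finite samples. Our lower bounds cover kernels of fixed shape with stable denominators, and bandwidths in the range (C4). Kernels whose shape changes with $n$, data-driven bandwidths, and the regime $nh^p=O(\log n)$ remain to be studied.

## Appendix

### A. Proof of Theorem 1

After rescaling $W$ and $h$, assume that $W$ is supported in the unit ball. Let $\mathcal L$ be the set of points of $\mathcal X$ within distance $h$ of the boundary. Its volume is $O(h)$.

For a $C^2$ boundary, tubular coordinates give

$$
x=z+hu\nu(z),\qquad 0\le u\le1,\qquad dx=h\{1+O(h)\}\,du\,d\sigma(z)\tag{A.1}
$$

on $\mathcal L$. Inside the unit ball, $\mathcal X_{x,h}$ then differs from $\{t:\nu^\top t\ge-u\}$ by a set of volume $O(h)$, uniformly in $x$. For a box, the same statements hold after discarding a part of $\mathcal L$ of volume $O(h^2)$ and a part of the boundary of area $O(h)$.

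We treat arm 1, as arm 0 is handled identically. Write $Q,Q_h,\tau,D$ without the arm subscript. Fix a coordinate $q(x)$ of $\tilde x$ and put $g=qf$. Let $\tau_h$ be the denominator of $Q_h$. By (C2) and (C3), $\tau_h$ is bounded above and away from zero on $\mathcal X$, and $Q_h-Q=O(h)$. All pointwise bounds below are uniform in $x$.

*Step 1: smoothing bias.* Outside $\mathcal L$, Taylor expansion and the evenness of $W$ give

$$
Q_h-Q=h^2D(\Sigma)+O(h^3).\tag{A.2}
$$

At a point of the form (A.1), we have $\tau_h(x)=\tau(z)F_\nu(u)+O(h)$ and

$$
\int_{\mathcal X_{x,h}}W(t)\tau(x+ht)\{Q(x+ht)-Q(x)\}\,dt=h\tau(z)m_\nu(u)^\top\nabla Q(z)+O(h^2).
$$

Hence

$$
Q_h(x)-Q(x)=h\,\frac{m_\nu(u)^\top\nabla Q(z)}{F_\nu(u)}+O(h^2).\tag{A.3}
$$

Integrate (A.2) and (A.3) against $g$. The discarded sets contribute $O(h^3)$, as does extending the integral of $h^2gD(\Sigma)$ to all of $\mathcal X$. Subtracting the two arms proves (2).

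*Step 2: linearization.* Put $\rho=1/(nh^p)$ and

$$
M_i(x)=\frac{A_iW\{(X_i-x)/h\}}{h^p\tau_h(x)},\qquad s_i(x)=M_i(x)\{Y_i-Q_h(x)\},
$$

$$
\Delta=1-\frac1n\sum_{i=1}^nM_i,\qquad T=\frac1n\sum_{i=1}^ns_i .
$$

Then $EM_i=1$, $Es_i=0$ and $E\Delta^2+ET^2=O(\rho)$. Also $\hat Q-Q_h=T/(1-\Delta)$ wherever $\Delta\ne1$.

Both $|M_i|$ and $EM_i^2$ are $O(h^{-p})$. For each $\varepsilon>0$, Bernstein's inequality therefore gives

$$
P\{|\tau_h(x)\Delta(x)|>\varepsilon\}\le2\exp(-c_\varepsilon nh^p).
$$

The function $\tau_h\Delta$ has Lipschitz constant $O(h^{-p-1})=O(n^2)$. A union bound over an $n^{-3}$-net, together with (C4), shows that the event $\mathcal E=\{\sup_{\mathcal X}|\Delta|\le1/2\}$ has probability tending to one.

Let $\chi$ be a compactly supported $C^2$ function that equals $v/(1-v)$ for $|v|\le1/2$. On $\mathcal E$,

$$
\int_{\mathcal X}g(\hat Q-Q_h)=\int_{\mathcal X}gT+Z,\qquad Z=\int_{\mathcal X}g\,\chi(\Delta)T .
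$$

A change of variables gives

$$
\int_{\mathcal X}gs_i=A_i\int_{\mathcal X_{X_i,h}}W(t)\frac{g}{\tau_h}(X_i+ht)\{Y_i-Q_h(X_i+ht)\}\,dt .
$$

This is bounded by a constant times $1+|Y_i|$. Whenever $X_i$ is an interior point, it converges to $A_iq(X_i)\{Y_i-Q(X_i)\}/\pi(X_i)$. It thus converges in $L_2$, and both it and its limit have mean zero. Consequently,

$$
\int_{\mathcal X}gT=\frac1n\sum_{i=1}^n\frac{A_iq(X_i)}{\pi(X_i)}\{Y_i-Q(X_i)\}+o_p(n^{-1/2}).
$$

*Step 3: variance of $Z$.* Let $\Delta_-,T_-,Z_-$ be obtained by replacing $M_1$ and $s_1$ by zero. They are independent of $\mathcal O_1$, and $E\Delta_-^2+ET_-^2=O(\rho)$. We have

$$
\chi(\Delta)T-\chi(\Delta_-)T_-=\chi(\Delta)s_1/n+\{\chi(\Delta)-\chi(\Delta_-)\}T_- .
$$

Since $\chi$ is Lipschitz, $\chi(0)=0$ and $|M_1|/n=O(\rho)$, there is a constant $K$ with

$$
|Z-Z_-|\le\frac{K(1+|Y_1|)}{nh^p}\int_{x\in\mathcal X,\ \|x-X_1\|\le h}(|\Delta_-|+|T_-|+\rho)\,dx .
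$$

Minkowski's inequality, applied given $\mathcal O_1$, yields $E(Z-Z_-)^2=O(\rho/n^2)$. By symmetry and the inequality of Efron and Stein (1981),

$$
\operatorname{var}(Z)\le nE(Z-Z_-)^2=O(\rho/n).
$$

Thus $Z=EZ+o_p(n^{-1/2})$.

*Step 4: mean of $Z$.* By exchangeability and $E\{\chi(\Delta_-)s_1\}=0$,

$$
\begin{aligned}
E\{\chi(\Delta)T\}(x)&=E[\{\chi(\Delta_--M_1/n)-\chi(\Delta_-)\}s_1](x)\\
&=\frac1{\tau_h(x)}\int_{\mathcal X_{x,h}}H_x\{W(t)\}\,W(t)\,\tau(x+ht)\{Q(x+ht)-Q_h(x)\}\,dt,
\end{aligned}\tag{A.4}
$$

where

$$
H_x(w)=E\big[\chi\{\Delta_-(x)-\rho w/\tau_h(x)\}-\chi\{\Delta_-(x)\}\big].
$$

Since $\chi'(0)=1$ and $\chi''$ is bounded, $H_x(w)=-\rho w/\tau_h(x)+O(\rho^{3/2})$ for bounded $w$.

On $\mathcal L$, expression (A.4) is $O(\rho h)$, so this layer contributes $O(\rho h^2)$ to $EZ$. Outside $\mathcal L$, (A.2) gives

$$
\tau(x+ht)\{Q(x+ht)-Q_h(x)\}=h\tau\,t^\top\nabla Q+h^2\tau\{D(tt^\top)-D(\Sigma)\}+O(h^3).
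$$

The first term integrates to exactly zero in (A.4), because $H_x\{W(t)\}W(t)$ is even in $t$. Hence $EZ=O(\rho h^2)$.

If $\Sigma=0$, then outside $\mathcal L$ expression (A.4) equals $-\rho h^2\{D(\Gamma)/\tau+o(1)\}$. If also $Q$ vanishes near the boundary, it is zero on $\mathcal L$ for small $h$. Define each coordinate of $R_n$ as the difference between the two arms of $EZ/(\rho h^2)$. Then $R_n$ is bounded, and (3) follows.

*Step 5: the unlabeled sample.* With $\hat\Lambda=N^{-1}\sum_j\tilde X_j\tilde X_j^\top$, the normal equations give

$$
\hat\beta_{np}-\beta^*=\hat\Lambda^{-1}\frac1N\sum_j\tilde X_j\{\hat C(X_j)-\tilde X_j^\top\beta^*\}.
$$

On $\mathcal E$ we have $|\hat Q-Q_h|\le2|T|$, and likewise in arm 0, so $\int\hat C^2f=O_p(1)$. Given labeled data in these events, the summands have mean $\int\tilde x(\hat C-C)f$ and second moment $O_p(1)$. Since $\hat\Lambda^{-1}=\Lambda^{-1}+O_p(N^{-1/2})$,

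$$
\hat\beta_{np}-\beta^*=\Lambda^{-1}\int_{\mathcal X}\tilde x(\hat C-C)f\,dx+O_p(N^{-1/2}).
$$

Steps 1–4 and $n/N\to0$ complete the proof. ∎

### B. Proof of Theorem 2

*(a)* Let $w$ be the marginal of $W$ in direction $\nu$. It is even, so $F(0)=1/2$ and $a(u):=1-F(u)=\int_u^\infty w$. Also,

$$
m(u):=\nu^\top m_\nu(u)=\int_u^\infty tw(t)\,dt=ua(u)+\int_u^\infty a,\qquad\int_0^\infty m=\tfrac12\nu^\top\Sigma\nu .\tag{B.1}
$$

Put $b=1/F-1$ and $B(v)=\int_0^vb$. By Fubini's theorem,

$$
\nu^\top\kappa(\nu)-\tfrac12\nu^\top\Sigma\nu=\int_0^\infty mb=\int_0^\infty\{v\,a(v)b(v)+a(v)B(v)\}\,dv .
$$

Substituting $a=b-ab$ in the second term turns the right side into

$$
\tfrac12B(\infty)^2+\int_0^\infty a(v)b(v)\{v-B(v)\}\,dv .
$$

Since $ab=(1-F)^2/F$ and $v-B(v)=\int_0^v(2-1/F)$, this proves (4).

Condition (5) says that $F\ge1/2$, so the last integrand in (4) is nonnegative. The continuous function $F$ starts at $1/2$ and eventually equals $1$. Hence $1/2<F<1$ on some open interval, and the integrand is positive there.

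*(b)* Consider functions $F$ on $[0,\infty)$ that are bounded above and away from zero and equal $1$ on $[5,\infty)$. Define $m(u)=u\{1-F(u)\}+\int_u^\infty(1-F)$ and

$$
I_1[F]=\int_0^\infty m=2\int_0^\infty u\{1-F(u)\}\,du,\qquad I_2[F]=\int_0^\infty\frac mF .
$$

For $0<\lambda\le1$, take the following step function.

| $u$ | $[0,1)$ | $[1,2)$ | $[2,4)$ | $[4,\infty)$ |
|---|---|---|---|---|
| $F$ | $\lambda$ | $(10-\lambda)/3$ | $1/2$ | $1$ |
| $m$ | $-(1+2\lambda)/3$ | $-(11-2\lambda)/3$ | $2$ | $0$ |

Then $I_1=0$ and

$$
I_2=8-\frac{1+2\lambda}{3\lambda}-\frac{11-2\lambda}{10-\lambda}.
$$

This equals $6$ at $\lambda=1$ and $-80/73$ at $\lambda=1/22$.

Approximate each of these two step functions almost everywhere by smooth functions that take values in $[1/22,10/3]$, equal $1/2$ near zero, and equal $1$ on $[5,\infty)$. Restore $I_1=0$ by adding a multiple of a fixed nonnegative smooth bump supported in $(2,4)$. The multiple tends to zero, so by dominated convergence the two signs of $I_2$ eventually persist.

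Along the segment joining the two smooth functions, $I_1$ stays zero and $I_2$ is continuous. We obtain a smooth $F>0$ with $I_1[F]=I_2[F]=0$.

Set $w(t)=F'(|t|)$. This function is even, smooth, compactly supported and zero near the origin. It satisfies $\int w=1$ and $\int_{-u}^\infty w=F(u)$. By (B.1), $\int t^2w=0$.

For boxes, take $W(t)=\prod_jw(t_j)$. For small $h$, the integral in (C2) is a product of $p$ values of $F$, so (C2) holds. Further, $\Sigma=0$ and $\kappa(\pm e_j)=\pm I_2[F]e_j=0$.

For $C^2$ supports, write $w(t)=\varphi(t^2)$, where $\varphi$ is smooth and compactly supported. In polar coordinates, $\int_{\mathbb R^2}\varphi'(s+\|y\|^2)\,dy$ is a fixed nonzero multiple of $\varphi(s)$. By iteration, for $p=2k+1$ a multiple of $\varphi^{(k)}(\|t\|^2)$ has marginal $w$ in every direction. For even $p$, integrate one coordinate out of the kernel for dimension $p+1$.

The resulting radial kernel has $F_\nu=F$, $\Sigma=0$ and $\kappa(\nu)=I_2[F]\nu=0$. The integral in (C2) equals $1$ away from the boundary and $F(u)+O(h)$ in the boundary layer, so (C2) holds. ∎

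### C. Proof of Theorem 3

*(a)* The upper bound follows from Theorem 1 and $h^{2-p}/n=o(h^2)$.

For the lower bound, rescale as in Appendix A. Take $Q_0=0$ and independent standard normal errors throughout, and let $b_n,S_h,S,R_n$ now denote first coordinates. Let $\psi\ge0$ be a nonzero smooth function with compact support in the interior of $\mathcal X$.

*Case 1: $\Sigma\ne0$.* Take $\pi=1/2$, $Q_1=\psi$ and $f\propto L+x^\top\Sigma x$, with $L$ large. Integration by parts in (2) gives

$$
S=-\tfrac12\int\psi\operatorname{tr}(\Sigma\nabla^2f)\,dx .
$$

This is a nonzero multiple of $\operatorname{tr}(\Sigma^2)\int\psi$. Hence $b_n/h^2\to S\ne0$.

*Case 2: $\Sigma=0$ and $v=\kappa\{\nu(z_0)\}\ne0$ for some $z_0$.* Take $\pi=1/2$ and $Q_1(x)=v^\top x$. By continuity, $\kappa(\nu)^\top v>0$ near $z_0$. Let $f$ be proportional to a narrow smooth bump at $z_0$ plus a sufficiently small positive constant. Then $b_n/h^2\to S>0$.

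*Case 3: $W$ is neutral.* We use four distributions, indicated by superscripts, and put $B_n=\max_{j\le4}|b_n^{(j)}|$.

The first two have $f\propto e^\psi$ and $Q_1=\psi$, with $\pi=1/2$ and $\pi=1/4$ respectively. Multiplying $\tau_1$ by a constant does not change $Q_{1,h}$, so $S_h^{(1)}=S_h^{(2)}$. By (3),

$$
R_n^{(1)}-R_n^{(2)}\to2\int(\nabla\psi)^\top\Gamma\nabla\psi\,dx>0 .
$$

For some $c_1>0$ and all large $n$, it follows that

$$
B_n\ge c_1h^{2-p}/n .\tag{C.1}
$$

For the other two, choose $L$ so that $\ell(x)=L+x_1\ge2$ on $\mathcal X$. Let $|\mathcal X|$ be the volume of $\mathcal X$ and $J=\int_{\mathcal X}\ell^2$. Set

$$
(f,\pi,Q_1)^{(3)}=\big(\ell^2/J,\ 1/\ell,\ J/\ell\big),\qquad (f,\pi,Q_1)^{(4)}=\big(1/|\mathcal X|,\ 1/2,\ |\mathcal X|\,\ell\big),
$$

and let

$$
\ell_h(x)=\frac{\int_{\mathcal X_{x,h}}W(t)\ell(x+ht)\,dt}{\int_{\mathcal X_{x,h}}W(t)\,dt}.
$$

In the third distribution, $\tau_1=\ell/J$ and $\tau_1Q_1=1$, so $Q_{1,h}=J/\ell_h$. In the fourth, $Q_{1,h}=|\mathcal X|\ell_h$. Therefore

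$$
S_h^{(3)}+S_h^{(4)}=\int_{\mathcal X}\Big(\frac{\ell^2}{\ell_h}-\ell\Big)+\int_{\mathcal X}(\ell_h-\ell)=\int_{\mathcal X}\frac{(\ell_h-\ell)^2}{\ell_h},
$$

which is (6). Outside $\mathcal L$ we have $\ell_h=\ell$. By (A.1) and (A.3),

$$
h^{-3}\big(S_h^{(3)}+S_h^{(4)}\big)\to\int_{\partial\mathcal X}\frac1{\ell(z)}\int_0^1\Big\{\frac{e_1^\top m_\nu(u)}{F_\nu(u)}\Big\}^2du\,d\sigma(z).
$$

The inward normal equals $e_1$ at a boundary point, or on the face, where $x_1$ is smallest. There $e_1^\top m_\nu(u)=\int_u^\infty tw(t)\,dt$, with $w$ the first marginal of $W$. This cannot vanish for all $u\ge0$, since differentiating would give $w=0$. By continuity, the limit above is positive.

Since $R_n^{(3)}$ and $R_n^{(4)}$ are bounded, there are $c_2,K>0$ such that, for all large $n$,

$$
2B_n\ge c_2h^3-Kh^{2-p}/n .\tag{C.2}
$$

Combining (C.1) and (C.2) gives $c_2h^3\le(2+K/c_1)B_n$. Together with (C.1), this proves $B_n\ge c\,\delta_n$.

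*(b)* By Theorem 1, expansion (1) holds exactly when $n^{1/2}b_n\to0$. By part (a), this is true for all distributions exactly when $n^{1/2}\delta_n\to0$.

For a kernel that is not neutral, the condition is $nh^4\to0$. For a neutral kernel, it is $nh^6\to0$ together with $nh^{2p-4}\to\infty$. Under (C4), the first condition implies the second.

The first condition is compatible with (C4) only if $p\le3$, and the second forces $2p-4<6$. Conversely, for $p\le4$ a neutral kernel with $h=n^{-1/5}$ satisfies all the requirements.

*(c)* A neutral kernel with $h=n^{-1/(p+1)}$ satisfies (C4) and has $\delta_n=2n^{-3/(p+1)}$. This is at least $n^{-1/2}$ when $p\ge5$, which gives the upper bound.

For every $h$, we have $h^3+h^{2-p}/n\ge n^{-3/(p+1)}$. Indeed, the first term suffices if $h\ge n^{-1/(p+1)}$, and the second suffices otherwise. Under (C4), $h^2$ eventually exceeds this sum. Thus $\delta_n\ge n^{-3/(p+1)}$ for every kernel and all large $n$.

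When $p\ge6$, the random terms in Theorem 1 are $O_p(n^{-1/2})=o_p(n^{-3/(p+1)})$ under each of the finitely many members of $\mathcal P_0$. Part (a) now gives the lower bound. ∎

### D. Proof of Theorem 4

We first show that $h\mapsto S_h$ extends to a smooth function on some interval $[0,h_0]$. We use the notation of Appendix A.

For a box, divide each side into two end intervals of length $h$ and a middle interval, and map each piece affinely onto $[0,1]$. On each of the resulting $3^p$ cells, the constraint $t\in\mathcal X_{x,h}$ no longer involves $h$ for $t$ in the unit ball. The integrands and Jacobians are smooth in $h$, and the denominators are bounded below. This proves the claim for boxes.

For a smooth boundary, let $\bar Q_h$ be the ratio defining $Q_h$ with both integrals taken over the whole unit ball, using smooth extensions of $\tau$ and $Q$. Then

$$
\int_{\mathcal X}g(Q_h-Q)=\int_{\mathcal X}g(\bar Q_h-Q)+\int_{\mathcal L}g(Q_h-\bar Q_h).
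$$

The first integral on the right is smooth in $h$. In the second, use the coordinates (A.1), whose Jacobian is a polynomial in $h$.

Near $z$, write the boundary as the graph of a function $\phi_z$ over the tangent plane, with $\phi_z(0)=0$. Split $t$ into its tangential and normal parts $(t_\parallel,t_\nu)$. The constraint $t\in\mathcal X_{x,h}$ becomes

$$
s:=u+t_\nu-\phi_z(ht_\parallel)/h\ge0 .
$$

The quotient extends smoothly to $h=0$. Replacing $t_\nu$ by $s$ makes the region of integration independent of $h$. The numerator and denominator of $Q_h$ are then smooth in $h$, with derivatives bounded uniformly in $(z,u)$. The denominator is bounded below, so the claim follows.

Since $S_0=0$, Taylor's theorem gives $S_h=\sum_{j=1}^{r-1}v_jh^j+O(h^r)$ for some vectors $v_j$. The weights $\lambda_k=(-1)^{k-1}\binom rk$ satisfy $\sum_k\lambda_k=1$ and $\sum_k\lambda_kk^j=0$ for $1\le j<r$. Applying Theorem 1 at each bandwidth $kh$ yields

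$$
\hat\beta_{ex}-\beta^*=\frac1n\sum_{i=1}^n\Psi(\mathcal O_i)+O\big(h^r+h^{2-p}/n\big)+o_p(n^{-1/2}).
$$

The middle term is $o(n^{-1/2})$ by assumption. ∎
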